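# A Square-Root Threshold for Poisson Departures in Long Markovian Lines with Hybrid Abandonment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke's theorem makes a line of exponential servers tractable, and a single station with abandonment destroys it. We determine how much abandonment a long line can contain and still behave, asymptotically, as if Burke's theorem held. The line has Poisson arrivals and identical exponential single servers of rate $\mu$. Waiting jobs abandon at rate $\theta$ at stations $1=k_1<k_2<\cdots$, and nowhere else.

If $(k_{j+1}-k_j)/\sqrt{k_j}\to\infty$, we prove that the throughput of the first $n$ stations is asymptotic to $\mu(\mu+\theta)/(\theta a_n)$, where $a_n$ of those stations allow abandonment. Moreover, the departure process can be made Poisson by inserting and deleting a vanishing fraction of its points. If the same ratio stays bounded, the throughput has order $n^{-1/2}$, however many stations allow abandonment, and that fraction does not tend to zero.

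The proof combines a lower bound on losses, obtained from last-passage percolation, with a matching upper bound obtained from an entropy inequality. The gap between the two bounds controls the distance to a Poisson process.

## 1 Introduction

Large queueing networks are often analyzed one station at a time, with each station given Poisson input at the appropriate rate. For a line of exponential servers that no job leaves early, Burke's theorem makes this *Poisson decomposition* exact. In many lines, however, jobs can leave at some stages. An applicant can withdraw at a few points of a long approval process. An order can be cancelled at review steps but not during assembly.

Curtis, Grosof and Iravani [5] call these *hybrid-abandonment* systems. They prove a heavy-traffic limit for two stations, of which only the first allows abandonment, and propose larger networks as future work.

We study hybrid lines of unbounded length, with Poisson arrivals and identical exponential servers. Call a station *impatient* if jobs can abandon there, and *patient* otherwise. Two effects compete. An impatient station removes jobs that closely follow other jobs, so its output is not Poisson. Patient stations push the stream back toward a Poisson process [12]. As the stream thins, this repair slows down: at rate $\rho$ it takes on the order of $\rho^{-2}$ stations.

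We show that the outcome changes when the spacing between impatient stations near station $k$ has order $\sqrt k$.

- If the spacing is much larger, the output is asymptotically Poisson and Poisson decomposition gives the exact asymptotic throughput (Theorem 1).
- If the spacing is $O(\sqrt k)$, the output is not asymptotically Poisson and the throughput has order $n^{-1/2}$ (Theorem 2).

The first result is not a matter of letting the stream relax between impatient stations. When $k_j=\lfloor j^\gamma\rfloor$ with $2<\gamma<3$, the spacing has order $j^{\gamma-1}$ and the relaxation length has order $j^2$. Unboundedly many impatient stations then act within one relaxation length. In addition, each of them removes a fraction of order $1/j$ of the jobs, so a fixed approximation error per station would swamp the effect being measured.

### 1.1 Structure

Section 2 reviews prior work, Section 3 defines the model, and Section 4 states the results. Section 5 contains the proofs, and Section 6 lists the questions left open.

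## 2 Prior Work

### 2.1 Tandem queues with abandonment

Wang et al. [16] give numerical methods for two stations with abandonment. Reed and Ward [14] give a diffusion approximation for networks with abandonment at every station. Curtis et al. [5] prove that the scaled queue at a patient second station is asymptotically exponential in heavy traffic. These works keep the number of stations fixed.

### 2.2 Long lines

Without abandonment, Poisson input is preserved [3], and stationary ergodic input of subcritical rate converges to Poisson along the line, by the theorem of Mountford and Prabhakar [12]. That theorem concerns a fixed input and a fixed rate. We need estimates that are uniform over inputs as the rate tends to zero, and that survive repeated losses.

At the opposite extreme, Momčilović and Squillante [11] analyze long lines in which every station is bufferless. The order $n^{-1/2}$ in Theorem 2 is the one familiar from such lines and from one-dimensional coalescing random walks [2]. We know of no earlier result on the transition between the two extremes.

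### 2.3 Methods

Lemma 3 uses the comparison of last-passage increments of Cator and Pimentel [4], with an exit-point estimate in the spirit of [1]. Lemma 6 is a stationary form of Yau's relative entropy method [17]. Correcting a product weight by the solution of a two-body problem is an idea from dilute gases [6] and from kinetic limits of coagulating particles [7].

## 3 Model and Definitions

### 3.1 Hybrid lines

Jobs arrive as a Poisson process of rate $\lambda>0$ and visit stations $1,2,\dots$ in order. Each station has unlimited waiting room and one first-come-first-served (FCFS) exponential server of rate $\mu$. The impatient stations form an infinite set
$$A=\{1=k_1<k_2<\cdots\},\qquad a_n=|A\cap[1,n]|.$$
At these stations each waiting job abandons at rate $\theta\in(0,\infty)$. A job in service does not abandon. Since station 1 is impatient, its throughput is below $\mu$, and every finite initial segment of the line is stable.

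We work in steady state. Let $Q_k$ be the number of jobs at station $k$. Let $N_k$ be its process of service completions, and let $\lambda_k$ be the rate of $N_k$, with $\lambda_0=\lambda$. The loss rate at station $k$ is $b_k=\lambda_{k-1}-\lambda_k$. It equals $\theta\,\mathbb E(Q_k-1)^+$ for $k\in A$ and is zero otherwise.

### 3.2 Poisson decomposition

With Poisson input of small rate $\rho$, one impatient station has throughput $\rho-\kappa\rho^2+O(\rho^3)$, where
$$\kappa=\frac{\theta}{\mu(\mu+\theta)}.$$
Poisson decomposition iterates this map $a_n$ times. It therefore predicts a throughput asymptotic to $1/(\kappa a_n)$.

### 3.3 Distance to a Poisson process

For stationary point processes $N$ and $N'$, let $\bar d(N,N')$ be the infimum, over jointly stationary couplings, of the rate of points that belong to exactly one of them. Gluing couplings gives the triangle inequality. Let $\Pi_\rho$ denote a Poisson process of rate $\rho$, and put
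$$d_n=\bar d(N_n,\Pi_{\lambda_n})/\lambda_n .$$
Thus $d_n$ is the number of insertions and deletions, per departure, needed to make the output Poisson. If $d_n\to0$, then $N_n$ rescaled to unit rate converges to a Poisson process, in total variation on every bounded interval.

## 4 Main Results

All results concern the model of Section 3.1, with $\lambda,\mu,\theta$ and $A$ fixed as $n\to\infty$.

**Theorem 1 (Sparse abandonment).** *Suppose that $(k_{j+1}-k_j)/j\to\infty$. Then*
$$\lambda_n\sim\frac{\mu(\mu+\theta)}{\theta\,a_n}\qquad\text{and}\qquad d_n\to0 .$$

The proof is in Section 5.6. The hypothesis holds whenever $(k_{j+1}-k_j)/\sqrt{k_j}\to\infty$, because then $\sqrt{k_j}/j\to\infty$. No other regularity of $A$ is needed.

**Theorem 2 (Dense abandonment).** *Suppose that $\sup_j(k_{j+1}-k_j)/\sqrt{k_j}<\infty$. Then there are constants $0<c<C<\infty$ such that*
$$c\,n^{-1/2}\le\lambda_n\le C\,n^{-1/2}\quad\text{for all }n,\qquad\text{and}\qquad\limsup_{n\to\infty}d_n>0 .$$

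The proof is in Section 5.7. In this regime Poisson decomposition underestimates the throughput by a factor of order $a_n/\sqrt n$ whenever that ratio is large.

For $k_j=\lfloor j^\gamma\rfloor$ with $\gamma\ge1$, the two theorems cover every case. The throughput has order $n^{-\min(1/2,\,1/\gamma)}$, and $d_n\to0$ if and only if $\gamma>2$.

Finally, we return to the configuration of [5], a patient bottleneck fed by a stream with abandonment.

**Corollary 3.** *Under the hypothesis of Theorem 1, feed $N_n$ into a patient exponential server of rate $\lambda_n/\varrho$, where $\varrho\in(0,1)$ is fixed. Its stationary queue length converges in distribution to the $M/M/1$ law $(1-\varrho)\varrho^i$, $i\ge0$.*

The proof is in Section 5.8.

## 5 Proofs

Lemmas 1 and 2 give couplings and crude bounds. Lemma 3 shows that a thin stream has nearly as many short gaps as a Poisson stream after sufficiently many patient stations. Lemmas 4 and 5 turn short gaps into losses. Lemma 6 bounds the losses from above, with a remainder that measures the failure of Burke's theorem.

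We choose time units so that $\mu=1$. Then $\kappa=\theta/(1+\theta)$. The letters $c,C$ denote positive constants that may change from line to line. A *typical* job or gap refers to the Palm distribution.

We use the following classical facts [3, 9, 15].

**(F)** In a stationary patient line with Poisson input of rate $\rho<1$, the queue lengths are independent with $\mathbb P(Q_k\ge i)=\rho^i$. Each departure process is Poisson of rate $\rho$. The sojourn times of a typical job at successive stations are independent exponentials of rate $1-\rho$.

### 5.1 Couplings and crude bounds

**Lemma 1.**

(a) *Enlarging the input, or making impatient stations patient, increases all queue lengths and enlarges all departure processes, in a jointly stationary coupling. Both systems are assumed stable.*

(b) *Feed two stationary ergodic inputs, whose rates sum to less than 1, into the same stations. The $\bar d$ distance between the outputs is at most the distance between the inputs.*

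*Proof.* Give each station a rate-1 Poisson clock whose rings complete a service if a job is present. Give each impatient station, for every $i\ge2$, a rate-$\theta$ clock whose rings remove a job if at least $i$ jobs are present. Start empty at time $-t$ and let $t\to\infty$, as in [10]. These rules preserve the order of queue lengths, and every departure from the smaller system is a departure from the larger one. This proves (a).

For (b), place both inputs between their intersection and their union. The larger system loses jobs at least as fast as the smaller one. Hence their output rates differ by no more than their input rates. ∎

We also use a second construction. Each job $i$ carries independent exponential service times $S_{i,k}$ and patience times $D_{i,k}$. It abandons at $k\in A$ if its offered wait there exceeds $D_{i,k}$. The two constructions give the same law.

**Lemma 2.**

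(a) *If the input rate is $\rho\le1/2$, then $\mathbb P(Q\ge x)\le\rho^{\sum_k x_k}$ for every vector $x$ of nonnegative integers, and $b_k\le2\theta\rho^2$. If also $\rho\le1/(4\theta a_n)$, then $\lambda_n\ge\rho/2$.*

(b) *For every $A$, $\lambda_n\ge c/\min(a_n,\sqrt n)$, where $c$ depends only on $\lambda$ and $\theta$.*

*Proof.* Part (a) follows from Lemma 1(a) and (F). Thinning the input then gives $\lambda_n\ge c/a_n$.

For the other bound, thin the input to rate $\rho=\min(\lambda,1/2)/\sqrt n$. In the second construction, removing jobs can only advance the remaining ones. A job therefore survives if it never waits in the patient line.

By (F), the predecessor of a typical job leaves station $k$ at a time $k/(1-\rho)$ after its arrival, plus a centered random walk. Here $k/(1-\rho)\le k+\sqrt n$ for $k\le n$. By Kolmogorov's inequality, with probability at least $1/2$ this walk and the centered sums of the job's own service times all stay within $C\sqrt n$. Independently, the gap between the two arrivals exceeds $(2C+2)\sqrt n$ with probability at least $c$. On these events the job never waits, so $\lambda_n\ge c\rho$. ∎

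### 5.2 Short gaps after patient stations

**Lemma 3.** *For every $\alpha>0$ there are $K<\infty$ and $\rho_1>0$ with the following property. If any stationary ergodic input of rate $\rho\le\rho_1$ passes through $k\ge K/\rho^2$ patient stations, its typical output gap $G$ satisfies*
$$\mathbb P(\rho G\le x)\ge1-e^{-x}-\alpha\qquad(0\le x\le1).$$

*Proof.* By monotonicity in $x$, it suffices to fix $x\in(0,1]$, take any sequence of inputs with $\rho\to0$ and $k\rho^2\to\infty$, and show that the lower limit of the probability is at least $1-e^{-x}$.

*Step 1: comparison.* Let $(t_i)_{i\in\mathbb Z}$ be the arrival times, seen from a typical job with $t_0=0$. Let $L(s,i)$ be the largest total service time along an up-right lattice path from $(s,1)$ to $(i,k)$. Job $i$ leaves station $k$ at time
$$X_i=\max_{s\le i}\,[\,t_s+L(s,i)\,].$$
The maximum is attained because $\rho<1$. Let $\sigma_i$ be the largest maximizer, and put $G_i=X_i-X_{i-1}$.

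Exchanging the tails of two crossing paths shows that $L(s,i)-L(s,i-1)$ is nondecreasing in $s\le i-1$. It follows that $\sigma_i$ is nondecreasing in $i$. It also follows that, for a second arrival sequence with the same service times,
$$\sigma_i\le\sigma'_{i-1}\quad\Longrightarrow\quad G_i\le G_i'. \tag{1}$$
Indeed, in that case
$$G_i\le L(\sigma_i,i)-L(\sigma_i,i-1)\le L(\sigma'_{i-1},i)-L(\sigma'_{i-1},i-1)\le G_i'.$$

The sequence $\sigma_i-i$ is stationary and $\sigma_i$ is nondecreasing. The ergodic theorem therefore gives
$$\mathbb E(\sigma_M-\sigma_0)=M. \tag{2}$$

*Step 2: Poisson inputs.* Let $(\Gamma_i)$ be an independent unit-rate Poisson sequence with $\Gamma_0=0$. For $v>0$, use the arrival times $\Gamma_i/(v\rho)$, and mark the resulting quantities with a superscript $v$. We claim that for each fixed $i$,
$$\sigma_i^v/(k\rho^2)\to-v^2\quad\text{in probability}. \tag{3}$$

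The function $\Phi(g)=\max_{s\le0}[g\Gamma_s+L(s,0)]$ is convex. At $g=1/(v\rho)$ it has subgradient $\Gamma_{\sigma_0^v}$. By (F), $\Phi(g)$ has mean $k+k/(g-1)$ and, for $g\ge2$, variance at most $4k$. For fixed $\eta\in(0,1)$, the difference quotients of $\Phi$ between $g$ and $(1\pm\eta)g$ are thus
$$-\frac{k}{g^2}\Big(\frac1{1\pm\eta}+o(1)+O_{\mathbb P}\Big(\frac{g}{\eta\sqrt k}\Big)\Big).$$
Since $g/\sqrt k\to0$ and $\eta$ is arbitrary, $\Gamma_{\sigma_0^v}/(k\rho^2)\to-v^2$ in probability. The strong law for $\Gamma$ gives (3) for $i=0$, and stationarity gives it for every $i$.

*Step 3: averaging.* Put $\psi(g)=1-e^{-x/g}$, with $\psi(0)=1$, and let $l$ be its tangent line at $g=1$. The function $\psi$ is concave on $[0,x/2]$ and convex on $[x/2,\infty)$. Also $l(0)=1-(1-x)e^{-x}\le1$. Hence $l\le\psi$ on $[0,\infty)$. The slope of $l$ lies in $[-1,0]$.

Fix $\varepsilon>0$. Choose a grid
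$$0=v_0<v_1<\dots<v_q<v_{q+1}=v_{q+2}=\infty$$
along which $1-e^{-vx}$ increases by at most $\varepsilon$ per step. By (F), the variables $\rho G_i^v$ are independent exponentials of rate $v$. Choose $M$ so large that, with probability at least $1-\varepsilon$, the following holds for all $v\in\{v_1,\dots,v_q\}$. The average of $\rho G_1^v,\dots,\rho G_M^v$ is within $\varepsilon$ of $1/v$, and the fraction of them that are at most $x$ is within $\varepsilon$ of $1-e^{-vx}$.

Let $p$ be the largest index in $\{1,\dots,q\}$ with $\sigma_M\le\sigma_0^{v_p}$, or $p=0$ if there is none. By (2) and (3), with probability tending to one, $\sigma_0\ge\sigma_M^{v_{p+2}}$ whenever $p+2\le q$. Then (1) gives
$$G_i^{v_{p+2}}\le G_i\le G_i^{v_p}\qquad(1\le i\le M),$$
where we read $G_i^0=\infty$ and $G_i^\infty=0$.

Let $\bar G$ be the average of $\rho G_1,\dots,\rho G_M$, and let $\hat P$ be the fraction of them that are at most $x$. Eventually, with probability at least $1-2\varepsilon$,
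$$l(\bar G)\le l(1/v_{p+2})+\varepsilon\le1-e^{-v_px}+3\varepsilon\le\hat P+4\varepsilon .$$
On the complementary event, $l(\bar G)\le\hat P+1$. Since $\mathbb E\bar G=1$, taking expectations gives $\mathbb P(\rho G\le x)\ge l(1)-6\varepsilon$. Finally, $l(1)=1-e^{-x}$. ∎

### 5.3 From short gaps to losses

Consider two jobs alone in a patient line, with initial gap $G_0=g$. Let $S_t$ and $S'_t$ be the service times of the leader and the follower at station $t$. Their gap evolves by
$$G_t=S'_t+(G_{t-1}-S_t)^+ .$$
Direct integration gives the transition density $\tfrac12(e^{-|g-g'|}+e^{-(g+g')})$. So $(G_t)$ has the law of the absolute value of a random walk with Laplace steps.

Let $q_t$ be the density of the sum of $t$ Laplace steps. It is even, decreasing on $[0,\infty)$, has variance $2t$, and is bounded by $C/\sqrt t$.

Say that there is a *hit* at station $t$ if $S_t-G_{t-1}$ exceeds the follower's patience time there. Then
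$$\mathbb P_g(\text{hit at }t)=\kappa\,\mathbb E_g e^{-G_{t-1}}=2\kappa q_t(g). \tag{4}$$

**Lemma 4.** *Number a slab of consecutive stations $1,\dots,r$. Let $\mathcal T$ be a set of impatient stations in the slab that are at least $\ell$ apart. Let $F(g)$ be the probability of at least one hit in $\mathcal T$. Then*
$$\Big(1-\frac{C\sqrt r}{\ell}\Big)\sum_{t\in\mathcal T}2\kappa q_t(g)\le F(g)\le\sum_{t\in\mathcal T}2\kappa q_t(g).$$
*If the stationary input to the slab has rate $\rho$ and typical gap $G$, the slab loses jobs at rate at least $\rho\,(1-\sup F)\,\mathbb EF(G)$.*

*Proof.* Given a hit at $t$, the expected number of later hits in $\mathcal T$ is at most
$$\sum_{1\le i\le r/\ell}C(i\ell)^{-1/2}\le C\sqrt r/\ell .$$
The bounds on $F$ follow from (4) and the Bonferroni inequalities.

Label the jobs entering the slab in order. Let $E_i$ be the event that jobs $i-1$ and $i$, run alone with their own service and patience times, have a hit in $\mathcal T$.

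In the real line the leader may also wait. As long as both jobs survive, this only shortens their gap and lengthens the follower's offered wait. So on $E_i$ at least one of the two jobs abandons in the slab.

Different maximal runs of consecutive events $E_i$ involve disjoint sets of jobs. The number of losses is therefore at least the number of runs. The rate of runs is $\rho\,[\mathbb P(E_0)-\mathbb P(E_0\cap E_1)]$.

Given the input, $E_0$ and $E_1$ share only the service times of job 0. The event $E_0$ is decreasing in these times and $E_1$ is increasing in them. By Harris's inequality [8], the two events are conditionally negatively correlated. Thus $\mathbb P(E_0\cap E_1)\le(\sup F)\,\mathbb EF(G)$. ∎

With $r=1$ we have $F(g)=\kappa e^{-g}$. By Jensen's inequality, an impatient station with input rate $\rho$ loses jobs at rate at least $\kappa(1-\kappa)\rho e^{-1/\rho}$. Since $A$ is infinite,
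$$\lambda_n\to0. \tag{5}$$

### 5.4 The sharp lower bound on losses

Write $u_j=\lambda_{k_j}$, and $u_0=\lambda$.

**Lemma 5.** *For every $\varepsilon\in(0,1]$ there are $\rho_*>0$ and $\Lambda<\infty$, depending only on $\varepsilon$ and $\theta$, with the following property. If $1\le i<j$, $u_i\le\rho_*$, and the stations $k_i,\dots,k_j$ are at least $\Lambda/u_j$ apart, then*
$$\kappa(j-i)\le(1+\varepsilon)^2\Big(\frac1{u_j}-\frac1{(1+\varepsilon)u_i}\Big).$$

*Proof.* We choose a small $\delta$, set $\alpha=\delta^2\le\varepsilon$, and take $K$ from Lemma 3. We then take $\Lambda$ large and $\rho_*$ small. In this proof, $C$ does not depend on any of these choices.

*Step 1: a stretch of nearly constant throughput.* Suppose that $\rho\le\rho_*$, that $k<k'$, and that
$$\rho\le\lambda_{k'}\le\lambda_k\le(1+\alpha)\rho.$$
Suppose that $(k,k']$ contains $J$ impatient stations, at least $\ell=\Lambda/\rho$ apart. We show that
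$$J+1\le\frac{(1+\varepsilon)\alpha}{\kappa\rho}. \tag{6}$$

Take a station $s$ with $k+K/\rho^2\le s\le k'$. By Lemma 1(a), $N_s$ is obtained by sending $N_k$ through $s-k$ patient stations and deleting points at rate at most $\alpha\rho$. Each deletion destroys at most two gaps. By Lemma 3, the rate of gaps of length at most $y$ in $N_s$ is at least
$$\rho\,(\rho y-2\rho^2y^2-4\alpha).$$
For $y>1/(2\rho)$ this holds trivially, since the expression is negative. Integrating against $-2q_t'(y)\,dy$ gives, for the typical gap $G$ of $N_s$,
$$\lambda_s\,\mathbb E[2q_t(G)]\ge\rho^2\Big(1-C\rho\sqrt t-\frac{C\alpha}{\rho\sqrt t}\Big).$$
Put $r=\lceil\delta/\rho^2\rceil$. For $\delta r\le t\le r$, the right side is at least $\rho^2(1-C\sqrt\delta)$.

Partition the line into slabs of $r$ stations. By averaging over the offset of the partition, we can arrange that at most $\delta J$ of the $J$ impatient stations have position below $\delta r$ in their slab. Discard these stations. Also discard those in slabs that start before $k+K/\rho^2+1$ or end after $k'$. The second group has size at most
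$$(K/\rho^2+2r+2)/\ell+2\le\delta\alpha/\rho .$$

Apply Lemma 4 to each slab, with $\mathcal T$ its remaining impatient stations. Here $\sqrt r/\ell\le2/\Lambda$ and $\sup F\le C\rho/\delta+C/\Lambda$. Both are at most $\sqrt\delta$ by the choice of $\Lambda$ and $\rho_*$. Adding the losses over the slabs gives
$$\alpha\rho\ge(1-C\sqrt\delta)\,\kappa\rho^2\,\big[(1-\delta)J-\delta\alpha/\rho\big].$$
For small $\delta$ and $\rho_*$, this implies (6).

*Step 2: adding the stretches.* Put $\rho_m=(1+\alpha)^mu_j$, and let $m_1$ be the last index with $\rho_m\le u_i$. By (6), the number of indices $h\in[i,j]$ with $u_h\in[\rho_m,\rho_{m+1})$ is at most
$$\frac{(1+\varepsilon)\alpha}{\kappa\rho_m}=\frac{(1+\varepsilon)(1+\alpha)}{\kappa}\Big(\frac1{\rho_m}-\frac1{\rho_{m+1}}\Big).$$
Sum over $0\le m\le m_1$ and use $\rho_{m_1+1}\le(1+\varepsilon)u_i$. ∎

### 5.5 The entropy bound

Let $\pi$ be the stationary law of $(Q_1,\dots,Q_n)$, and let $\mathbf e_k$ denote a unit vector. In a patient line, Burke's theorem comes from the identity $\pi(x+\mathbf e_n)=\lambda_n\pi(x)$. We measure the failure of this identity by
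$$H_n=\sum_x\Big(\sqrt{\pi(x+\mathbf e_n)}-\sqrt{\lambda_n\pi(x)}\Big)^2 .$$
We first note that
$$\bar d(N_n,\Pi_{\lambda_n})\le2\sqrt{\lambda_nH_n}. \tag{7}$$

To see this, reverse time. The departures then have stochastic intensity $\gamma(Q(t))$, where $\gamma(x)=\pi(x+\mathbf e_n)/\pi(x)$. Keep each departure with probability $\min(1,\lambda_n/\gamma)$, and insert new points at rate $(\lambda_n-\gamma)^+$. The resulting process has constant intensity $\lambda_n$, so it is Poisson by Watanabe's characterization [13]. The construction is stationary and changes points at rate $\sum_x|\pi(x+\mathbf e_n)-\lambda_n\pi(x)|$. Cauchy–Schwarz gives (7).

**Lemma 6.** *Suppose that $k_{j+1}-k_j\to\infty$, and fix $B\ge1$. Give the line of $n$ stations the input rate $\rho=B/a_n$. Then, as $n\to\infty$,*
$$H_n\le\sum_{a\in A,\ a\le n}\big(\kappa\lambda_a^2-b_a\big)+o(\rho).$$

*Proof.* By Lemmas 1 and 2, all throughputs lie in $[c\rho,\rho]$ and all loss rates are $O(\rho^2)$. Constants may depend on $B$.

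*Step 1: an inequality for any weight.* Let $\omega(x,x')$ be the jump rates of the chain. Let $w$ be a positive function with $|\log w(x)|=O(1+\sum_kx_k)$ and with bounded ratios between neighboring states. Put $f=\pi/w$. Stationarity gives
$$\sum_{x,x'}\pi(x)\,\omega(x,x')\log\frac{f(x')}{f(x)}=0 .$$
This sum and those below converge absolutely, because $\pi$ has geometric tails and the rates grow linearly. Apply $\log z\le2(\sqrt z-1)$ and rearrange:
$$\sum_{x,x'}w(x)\,\omega(x,x')\big(\sqrt{f(x')}-\sqrt{f(x)}\big)^2\le\mathbb E\,V_w(Q), \tag{8}$$
where
$$V_w(x)=\sum_{x'}\Big[\frac{w(x')}{w(x)}\,\omega(x',x)-\omega(x,x')\Big].$$
If $w(x+\mathbf e_n)=\lambda_nw(x)$, the services at station $n$ contribute exactly $H_n$ to the left side of (8). For such weights, $H_n\le\mathbb EV_w(Q)$.

For the product weight $w_0(x)=\prod_k\lambda_k^{x_k}$,
$$V_{w_0}(x)=\lambda_n-\rho+\sum_{k\le n}\Big(\frac{\lambda_{k-1}}{\lambda_k}-1\Big)\mathbf 1\{x_k>0\}+\theta\sum_{a}\big[\lambda_ax_a-(x_a-1)^+\big],$$
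where $a$ ranges over $A\cap[1,n]$. Since $\mathbb P(Q_k>0)=\lambda_k$, the terms before the last sum have total mean zero. Also $\mathbb EQ_a=\lambda_a+O(\rho^2)$. Thus
$$\mathbb EV_{w_0}(Q)=\sum_a\big[\theta\lambda_a^2-b_a+O(\rho^3)\big]. \tag{9}$$
This has $\theta$ where we need $\kappa$. The product weight ignores the shortage of close pairs just after an impatient station, and we now correct for that shortage.

*Step 2: the two-job weight.* Describe two jobs by their offsets $s=(y,z)$, $y\le z$, from a given impatient station. Call $y+z$ the *level* of $s$.

The *predecessors* of $s$ are the states from which one service leads to $s$. They are $(y-1,z)$ and $(y,z-1)$ if $y<z$, and only $(y-1,y)$ if $y=z$. Their number $\deg(s)$ is also the number of successors of $s$.

The *backward walk* repeatedly moves to a uniformly chosen predecessor. Its level falls by one at each step, and $z-y$ performs a simple random walk reflected at zero. Let $h(s)$ be the probability that the backward walk from $s$ visits $\mathbf o=(0,0)$. Note that $h(s)=0$ if $y<0$.

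Fix a large integer $T$, and put $\nu(s)=\deg(s)h(s)$ for $s$ at level $T$. At positive levels, $\deg(s)h(s)$ is the sum of $h$ over the predecessors of $s$. The total of $\deg\cdot h$ is therefore the same at every nonnegative level. So $\nu$ is a probability distribution, supported on $0\le y\le z\le T$. The usual bound for simple random walk gives $h\le C/\sqrt T$ at level $T$.

Define $\varphi(s)=1-\kappa h(s)$ at levels below $T$, and $\varphi(s)=1$ otherwise. Using $1/(1-\kappa)=1+\theta$, we get
$$\sum_{s'\text{ pred. of }s}\Big(\frac{\varphi(s')}{\varphi(s)}-1\Big)=\begin{cases}\theta,&s=\mathbf o,\\-\kappa\nu(s),&s\text{ at level }T,\\0,&\text{otherwise.}\end{cases} \tag{10}$$

Choose $T'$ so large that the following holds. From any point in the support of $\nu$, the law of the backward walk at level $-T'$ is within $T^{-1/2}$ in total variation of its law when started from $(-1,0)$. This is possible because reflected simple random walks of equal parity can be coupled to meet.

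Put $R=T+T'+3$. Call $a\in A$ *regular* if $[a-R,a+R]$ lies in $[2,n-1]$ and contains no other impatient station. The number of irregular stations up to $n$ is bounded in $n$.

For regular $a$, let $\varphi_a(x)=\varphi(s)$ if stations $a,\dots,a+T$ hold exactly two jobs, at offsets $s$. Otherwise let $\varphi_a(x)=1$. We use the weight
$$w=w_0\prod_{a\text{ regular}}\varphi_a ,$$
which satisfies $w(x+\mathbf e_n)=\lambda_nw(x)$. From here on, $O(\cdot)$ may depend on $T$ and $T'$, but $C$ may not.

*Step 3: the effect of the correction.* A transition changes at most one factor $\varphi_a$, so we can treat each regular station separately. Put
$$m(y,z)=\mathbb P(Q\ge\mathbf e_{a+y}+\mathbf e_{a+z})\le\rho^2 .$$
The contribution of $a$ to $V_w(x)-V_{w_0}(x)$ is
$$\sum_{x'}\frac{w_0(x')}{w_0(x)}\,\omega(x',x)\Big(\frac{\varphi_a(x')}{\varphi_a(x)}-1\Big).$$
The factor in front of the parenthesis is $1+O(\rho)$ for a service, and $\theta\lambda_ax_a$ for an abandonment. We split according to the number of jobs that $x$ has in stations $a-1,\dots,a+T+1$.

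- With no jobs, the contribution is zero.
- With one job, it is $-\theta\kappa\lambda_a$ if that job is at $a$, and zero otherwise. The expected contribution is $-\theta\kappa\lambda_a^2+O(\rho^3)$.
- With two jobs, it is (10) plus $O(\rho)$. The expected contribution is $\theta m(\mathbf o)-\kappa\sum_s\nu(s)m(s)+O(\rho^3)$.
- With three or more jobs, it is $O(1+x_a)$. By Lemma 2(a), the expected contribution is $O(\rho^3)$.

Now $b_a=\theta m(\mathbf o)+O(\rho^3)$ and $\theta(1-\kappa)=\kappa$. Adding the term for $a$ in (9), we find that a regular station contributes
$$\kappa\lambda_a^2-\kappa\sum_s\nu(s)m(s)+O(\rho^3) \tag{11}$$
to $\mathbb EV_w(Q)$.

*Step 4: identifying the loss rate.* Equate the stationary flows into and out of the event that defines $m(s)$. Configurations with a third job at the stations involved have probability $O(\rho^3)$. For offsets strictly between $-R$ and $R$, we obtain
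$$\deg(s)\,m(s)=\sum_{s'\text{ pred. of }s}m(s')+O(\rho^3)\quad(s\ne\mathbf o),\qquad(1+\theta)\,m(\mathbf o)=m(-1,0)+O(\rho^3).$$
In particular, $b_a=\kappa\,m(-1,0)+O(\rho^3)$.

Iterate these equations down to level $-T'$. If $Z$ is the position of the backward walk at that level, then
$$m(s)=\mathbb E_s\big[m(Z)\,(1-\kappa)^{\mathbf 1\{\text{the walk visits }\mathbf o\}}\big]+O(\rho^3).$$
The walk from $(-1,0)$ never visits $\mathbf o$. By the bound on $h$ and the choice of $T'$, every $s$ in the support of $\nu$ satisfies
$$m(s)\ge m(-1,0)-C\rho^2/\sqrt T-O(\rho^3).$$
So (11) is at most $\kappa\lambda_a^2-b_a+C\rho^2/\sqrt T+O(\rho^3)$.

There are at most $B/\rho$ regular stations. The irregular ones change the sums by $O(\rho^2)$ in total. The error in the lemma is therefore at most $CB\rho/\sqrt T+O(\rho^2)$. Let $n\to\infty$, and then $T\to\infty$. ∎

### 5.6 Proof of Theorem 1

Write $j=a_n$, so that $\lambda_n=u_j$.

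*Part 1: the upper bound.* Fix $\varepsilon\in(0,1)$ and let $i=\lceil\varepsilon j\rceil$. We have $u_i\to0$ by (5), and $u_j\ge c/j$ by Lemma 2. The smallest spacing among $k_i,\dots,k_j$, divided by $j$, tends to infinity. So Lemma 5 applies for large $n$. Letting $\varepsilon\to0$ gives
$$\limsup_{n\to\infty}\,j\lambda_n\le1/\kappa. \tag{12}$$

*Part 2: a thinned line.* Fix $B\ge1$ and thin the input to rate $B/j$. Mark the quantities of this line with a tilde, and put
$$U_n(t)=j\,\tilde u_{\lfloor tj\rfloor},\qquad0\le t\le1.$$
By Lemmas 1 and 2, these functions take values in $[c,B]$, and each step has size at most $2\theta B^2/j$. Every subsequence thus has a further subsequence that converges uniformly to a Lipschitz function $U$ with $U(0)=B$.

As in Part 1, Lemma 5 gives $1/U(t)-1/U(s)\ge\kappa(t-s)$ for $0<s<t\le1$. Hence
$$U'+\kappa U^2\le0\quad\text{almost everywhere}.$$
On the other hand, Lemma 6 gives, along the same subsequence,
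$$0\le\limsup_n\,j\tilde H_n\le\int_0^1\big(U'+\kappa U^2\big)\,dt .$$
So $U'=-\kappa U^2$ almost everywhere, and $j\tilde H_n\to0$. The limit does not depend on the subsequence. Together with (7), this yields
$$j\tilde\lambda_n\to\frac B{1+\kappa B},\qquad j\,\bar d\big(\tilde N_n,\Pi_{\tilde\lambda_n}\big)\to0. \tag{13}$$

*Part 3: removing the thinning.* By Lemma 1(a), $\tilde N_n\subset N_n$. Letting $B\to\infty$ in (13) and using (12) gives $j\lambda_n\to1/\kappa$. By the triangle inequality,
$$\bar d(N_n,\Pi_{\lambda_n})\le2(\lambda_n-\tilde\lambda_n)+\bar d\big(\tilde N_n,\Pi_{\tilde\lambda_n}\big).$$
Hence $\limsup_nd_n\le2/(1+\kappa B)$ for every $B\ge1$, and so $d_n\to0$. ∎

### 5.7 Proof of Theorem 2

*Part 1: the throughput.* The lower bound is Lemma 2(b).

For the upper bound, put $k_1'=1$, and let $k'_{i+1}$ be the first impatient station at or after $k_i'+i$. The hypothesis gives $k'_{i+1}-k'_i\le i+C\sqrt{k'_i+i}$, so $k_i'\le C'i^2$ by induction. Make all other stations patient. By Lemma 1(a), this can only increase the throughput.

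Let $u'_j$ be the throughput of station $k'_j$ in the new line. Take $\Lambda$ from Lemma 5 with $\varepsilon=1$. For large $j$, either $u_j'<2\Lambda/j$, or that lemma applies with $i=\lceil j/2\rceil$ and gives $\kappa\lfloor j/2\rfloor\le4/u_j'$. In both cases $u_j'\le C/j$. Therefore $\lambda_n\le C/\sqrt n$.

*Part 2: a consequence of Poisson output.* Suppose, for a contradiction, that $d_n\to0$. Fix a small $\delta>0$. The constants $c,C$ below do not depend on $\delta$. For large $n$, put
$$r=\lfloor\delta n\rfloor,\qquad y=\delta^{1/4}\sqrt n .$$
By Part 1, some slab $(k,k+r]$ inside $[n,2n]$ has input rate $\rho=\lambda_k$ and output rate $\rho'=\lambda_{k+r}$ with
$$\rho-\rho'\le C\delta\rho,\qquad c\le\rho\sqrt n\le C .$$

Feed this slab with exact Poisson input of rate $\rho$. Let each job that abandons continue through the slab as a *ghost*, and give the live jobs preemptive priority over ghosts. The total queue lengths evolve as in a patient line, so the total output $\Pi$ is Poisson of rate $\rho$. The live jobs evolve as in the hybrid slab. By Lemma 1(b) and the assumption $d_n\to0$, their output $N\subset\Pi$ satisfies $\bar d(N,\Pi_{\rho'})=o(\rho)$.

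For a stationary point process $\Xi$, put $\Psi(\Xi)=\mathbb P(\Xi(0,y]>0)/y$. This functional is 1-Lipschitz for $\bar d$. Therefore
$$\Psi(\Pi)-\Psi(N)=\frac{e^{-\rho'y}-e^{-\rho y}}y+o(\rho)\ge(\rho-\rho')(1-\rho y)+o(\rho).$$

The left side is at most $1/y$ times the expected number of ghost departures in $(0,y]$ on the event that this window has no live departure. Let $\beta$ be the rate of ghosts that depart within $y/2$ of a live job. For such a ghost, at least half of the windows of length $y$ that contain it also contain that live job. Hence
$$\Psi(\Pi)-\Psi(N)\le\rho-\rho'-\beta/2+o(\rho).$$
Combining the two bounds gives
$$\beta\le2\rho y(\rho-\rho')+o(\rho)\le C\delta^{5/4}\rho+o(\rho). \tag{14}$$

*Part 3: isolated pairs contradict (14).* Number the slab's stations $1,\dots,r$. Its second half contains a set $\mathcal T$ of at least $c\delta\sqrt n$ impatient stations that are at least $\sqrt n$ apart. For small $\delta$, Lemma 4 and the central limit theorem give
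$$\int_0^{\sqrt r}F(g)\,dg\ge c\delta\sqrt n .$$

Let a typical job arrive at time 0, and the next one at time $g\le\sqrt r$. Run this pair alone. Call it *punctual* if both jobs leave station $t$ within $y/8$ of time $t$, for every $t\le r$.

The deviations from $t$ are at most $g+1$ plus three times the largest absolute centered partial sum of either job's service times. By Doob's $L^4$ inequality, punctuality fails with probability at most $Cr^2/y^4\le C\delta$. The gap has density $\rho e^{-\rho g}\ge\rho/2$ on $[0,\sqrt r]$. So the probability that $g\le\sqrt r$, the pair has a hit in $\mathcal T$, and the pair is punctual is at least
$$\tfrac12\rho\,\big(c\delta\sqrt n-C\delta\sqrt r\big)\ge c'\delta .$$

The following three events are independent of this event and of each other. Each has probability at least $1/2$ when $\delta$ is small.

1. The arrival gaps just before and just after the pair both exceed $y$.
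2. When the earlier jobs are run alone, all of them leave station $t$ within $t+y/8$ of their last arrival, for every $t\le r$.
3. When the later jobs are run alone, the first of them leaves station $t$ at least $t-y/8$ after its arrival, for every $t\le r$.

The first bound holds because $\rho y\le C\delta^{1/4}$. For the second, the last departure times are determined by the total queue lengths, whose law does not depend on priorities. So (F) and Kolmogorov's inequality apply, and the excess mean $r\rho/(1-\rho)\le C\delta\sqrt n$ is much smaller than $y$. The third bound is Kolmogorov's inequality for a job that never waits.

On all these events, the earlier jobs, the pair and the later jobs never meet. The leader of the pair survives, the follower becomes a ghost, and the two depart within $y/4$ of each other. Thus $\beta\ge c\delta\rho$. For small $\delta$ and large $n$, this contradicts (14). ∎

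### 5.8 Proof of Corollary 3

Rescale time so that the added server has rate 1 and its input has rate $\varrho$. Compare its stationary queue with a queue that starts empty at time $-t$ and has the same input and service clock. Let $I\le I'$ be their respective idle times in $[-t,0]$. If $I>0$, the two queues agree at time 0.

For fixed $t$, Theorem 1 lets us couple the input on $[-t,0]$ with a Poisson process of rate $\varrho$, so that the two agree with probability tending to one. Let $n\to\infty$ and then $t\to\infty$. The law at time 0 of the queue started empty tends to the stationary $M/M/1$ law, and $I'/t\to1-\varrho$ in mean.

Flow balance gives $\mathbb EI=(1-\varrho)t$ exactly. Hence $\mathbb E(I'-I)/t\to0$, so $I/t\to1-\varrho$ in mean as well. In particular $\mathbb P(I=0)\to0$, which proves the corollary. ∎

## 6 Conclusion

For lines of identical exponential servers with Poisson arrivals and exponential patience, a spacing of order $\sqrt k$ between impatient stations separates two regimes. With much larger spacing, the output is asymptotically Poisson and station-by-station decomposition gives the exact asymptotic throughput. With spacing $O(\sqrt k)$, the output is not asymptotically Poisson, and further abandonment no longer changes the order of the throughput.

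Several questions remain open. We have not identified the limiting output at the critical spacing. Our proofs use exponential service times throughout. Finally, Corollary 3 fixes the bottleneck load before the line grows, whereas the heavy-traffic constant of [5] sends the load to one first. A heuristic linearization of the loss recursion suggests that, in the sparse regime, this constant tends to $2/3$ rather than to the $M/M/1$ value of 1. We have not proved this.
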